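# The oracle complexity of closure and quasi-concave maximization in convex geometries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kempner and Muchnik construct a closure in an $n$-element convex geometry with $O(n^2)$ calls to a membership oracle. Their algorithm then maximizes a quasi-concave function, given by a monotone linkage function, with $O(n^3)$ such calls. We determine how far these bounds can be improved.

For every nontrivial class of convex geometries closed under minors and addition of loops, we find the randomized complexity of closure construction up to an absolute constant factor. It is quadratic if and only if the class contains all chains. For fixed $c$, it is $\Theta(n^{2-1/c})$ on the geometries with no chain minor on $c+1$ elements. In each of these classes, maximization has the complexity of a single closure up to a logarithmic factor. On arbitrary convex geometries, both problems take $\Theta(n^2)$ calls.

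*Keywords:* Closure operator; Convex geometry; Excluded minor; Membership oracle; Quasi-concave function

## 1. Introduction

The cost of optimizing over a set system depends on how the system is presented. Here the system is a convex geometry $(E,\mathcal S)$ with $|E|=n$, presented by an oracle that tells whether a given set belongs to $\mathcal S$. The function to be maximized over $\mathcal S-\{E\}$ is
$$F(A)=\min_{x\in E-A}\pi(x,A),$$
where $\pi$ is a *monotone linkage function*: $A\subseteq B$ implies $\pi(x,A)\ge\pi(x,B)$. Such functions go back to Mullat [14]. They are used in clustering [9], feature selection [15] and geometric optimization [4].

Kempner and Muchnik [10] proved that on a meet-semilattice these functions $F$ are exactly the quasi-concave ones. Their Chain Algorithm finds the least members, or *nulls*, of all upper level sets of $F$, using $O(n)$ closures and $O(n^2)$ values of $\pi$. In a convex geometry they obtain each closure from $O(n^2)$ membership calls, which gives $O(n^3)$ calls in total. They proposed studying closure construction for its own sake, and asked whether it is equivalent to optimization.

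We know of no better bounds in this model. Yoshikawa, Hirai and Makino [16] construct closures in linear time, but from an explicit list of Horn rules. The results on convex geometries in [8] concern a different objective, a minimum over extreme points. For matroids, oracle lower bounds are classical [6].

We attach to every convex geometry a number $h(\mathcal S)$, its *peeling time*, and prove three results.

* Suppose that at least half of the elements, but not all, are loops. Then finding the closure of the empty set takes $\Omega(nh(\mathcal S))$ calls, even for a randomized algorithm that knows $\mathcal S$ up to isomorphism. A random scan with no such knowledge attains this bound. This determines the complexity of closure in every nontrivial class closed under minors and addition of loops.
* In every such class, all the closures needed by the Chain Algorithm together cost at most a logarithmic factor more than one worst-case closure. On arbitrary convex geometries, $O(n^3)$ improves to the optimal $O(n^2)$.
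* A convex geometry with no chain minor on $c+1$ elements has at most $3n^{1-1/c}$ convex layers. We construct examples whose peeling time has this order for fixed $c$. Hence closure on these geometries has complexity $\Theta(n^{2-1/c})$.

Several ideas are borrowed. Optimality up to relabelling is modelled on Afshani, Barbay and Chan [1]. The lower bound uses the switching method of random graph theory [13]. Reusing ranks that can only increase is the idea of Even and Shiloach [5], and it also underlies algorithms for nested fixed points [7,12].

Section 2 defines minors and the peeling time. Section 3 proves the lower bound. Section 4 gives the algorithms and compares closure with maximization. Section 5 treats excluded chains.

## 2. Preliminaries

We write $P+x$ for $P\cup\{x\}$, and logarithms are binary. A nonempty family $\mathcal S\subseteq2^E$ is a *convex geometry* [3] if it is closed under intersection and every $A\in\mathcal S-\{E\}$ has an extension $A+x\in\mathcal S$ with $x\notin A$. The closure $\tau(X)$ is the least member containing $X$. As in [10], we do not require $\emptyset\in\mathcal S$. The elements of $\tau(\emptyset)$ are *loops*, and we put $V=E-\tau(\emptyset)$.

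Call $P$ *removable* if $E-P\in\mathcal S$. An oracle call thus tests whether a set is removable. The removable sets form an antimatroid [11]: they are closed under union, and each nonempty one stays removable after deletion of a suitable element. The largest removable set disjoint from $X$ is $E-\tau(X)$.

For removable $P$, put
$$\Gamma(P)=\{x\notin P: P+x\text{ is removable}\},\qquad P^+=P\cup\Gamma(P).$$
For removable $P\subseteq Q$ we have
$$P^+\subseteq Q^+,\qquad\text{and}\qquad \Gamma(P)\cap Q\ne\emptyset\ \text{ if }P\ne Q. \tag{1}$$
The first statement follows from closure under union, and the second is [10, Proposition 5]. The *number of convex layers* $L(\mathcal S)$ is the number of steps $P\mapsto P^+$ that lead from $\emptyset$ to $V$.

For disjoint $X,Y\subseteq E$, the family $\{A\cap Y:X\subseteq A\in\mathcal S\}$ is a convex geometry on $Y$, called a *minor*. Its removable sets are the sets $P\cap Y$ with $P$ removable and disjoint from $X$. When $Y=E-X$, we denote it by $\mathcal S/X$. For removable $P\subseteq Q$, the *interval* $\mathcal S[P,Q]$ is the minor with $X=E-Q$ and $Y=Q-P$. Its removable sets are the sets $R-P$ with $R$ removable and $P\subseteq R\subseteq Q$.

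A class of convex geometries is *admissible* if it is closed under isomorphism, minors and addition of loops, and some member has a non-loop. A minor-closed class that is closed under direct sums automatically allows addition of loops once it has a member other than a power set, since such a member has a loop as a minor.

Define a function on removable sets by $h(V)=0$ and
$$\sum_{x\in\Gamma(P)}\bigl(h(P)-h(P+x)\bigr)+h(P)-h(P^+)=1\qquad(P\ne V). \tag{2}$$
The *peeling time* is $h(\mathcal S)=h(\emptyset)$.

To interpret it, draw symbols independently and uniformly from $E\cup\{*\}$. A symbol $x\in\Gamma(P)$ changes $P$ to $P+x$, the symbol $*$ changes it to $P^+$, and other symbols do nothing. By (2), this *peeling process* needs $(n+1)h(P)$ draws on average to get from $P$ to $V$.

**Proposition 1.** *The following hold in every convex geometry.*

(i) *If $P\subseteq Q$ are removable, then $h(P)\ge h(Q)$.*

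(ii) *If $V\neq\emptyset$, then $1/2\le h(\mathcal S)\le L(\mathcal S)\le n$.*

(iii) *If $\emptyset=Q_0\subseteq\dots\subseteq Q_k=V$ are removable, then $h(\mathcal S)\le\sum_i h(\mathcal S[Q_{i-1},Q_i])$.*

**Proof.** By (1), two nested states stay nested when driven by the same symbols. This proves (i).

All differences in (2) are therefore nonnegative, so $h(P)-h(P^+)\le1$ and $h(\mathcal S)\le L(\mathcal S)$. A fixed $x\in V$ is added only when $x$ or $*$ is drawn, so $h(\mathcal S)\ge1/2$.

Once the state contains $Q_{i-1}$, it dominates a process started at $Q_{i-1}$ and confined to $Q_i$. That process reaches $Q_i$ in $(n+1)h(\mathcal S[Q_{i-1},Q_i])$ expected draws. This proves (iii). □

## 3. A lower bound for closure construction

An algorithm may test arbitrary sets, so it may guess several removable elements at once and learn from wrong guesses. We show that this gains at most a constant factor over the peeling process.

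**Theorem 2.** *There are absolute constants $\gamma>0$ and $n_0$ with the following property. Let $\mathcal S$ be a convex geometry with $n\ge n_0$ and $1\le|V|\le n/2$. Suppose a randomized algorithm finds $\tau(\emptyset)$ with probability at least $2/3$ on every isomorphic copy of $\mathcal S$ on $\{1,\dots,n\}$. Then on some copy it makes at least $\gamma nh(\mathcal S)$ calls in expectation.*

**Proof.** Choose a uniformly random injection $\varphi:V\to\{1,\dots,n\}$, and take the copy whose removable sets are the images of those of $\mathcal S$. Labels outside $\varphi(V)$ are *blank*.

Suppose that the expected number of calls is always at most $q_0$. Stop the algorithm after $6q_0$ calls, fix its random choices suitably, and let it finish by testing the complement of its output. We obtain a deterministic algorithm with $q\le6q_0+1$ calls whose last call tests $\varphi(V)$ with probability at least $1/2$. It suffices to prove $q=\Omega(nh(\mathcal S))$. We may assume that $q\le n^2$.

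Put $s=\lfloor n^{1/4}\rfloor$ and $m=\lfloor n/10\rfloor$. We replace the oracle by a helper that keeps a removable set $P$, initially empty, and a counter, initially zero. When a set $Y$ of labels is tested, let $Z=Y-\varphi(P)$, and let $K$ be the largest removable subset of $P\cup\varphi^{-1}(Z)$. The call is *small* if $|Z|\le s$. The helper acts as follows.

(a) It tosses a coin with probability $s^{-2}$ of heads. If the call is small, and either the coin shows heads or $Z\subseteq\varphi(K)$, it replaces $P$ by $K$.

(b) It answers yes exactly when $Y$ is the image of a removable subset of $P$.

(c) It adds $s$ to the counter for heads and $1$ for tails. If the counter is now at least $m$, it resets the counter to zero and replaces $P$ by $P^+$. We call this a *flush*.

If $Y$ is removable in the copy, then $Z\subseteq\varphi(K)$. Hence an answer can be wrong only if $|Z|>s$ and $Z$ has no blank label.

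The *history* consists of the coin tosses and the successive sets $P$ with their labels. It determines the next call. Given the history, $\varphi$ is uniform among the injections consistent with it. Call $\varphi$ *flexible* at a given moment if every $e\in V-P$ can be moved to at least $n/4$ different blank labels without changing the history.

*Step 1. Before each call, $\varphi$ is flexible except with probability at most $\beta=n(1-s^{-2})^m=e^{-\Omega(\sqrt n)}$.*

Fix $e\in V$ and the labels of $V-e$. The set $A$ of remaining labels has size at least $n/2+1$. Consider a *reference run*, with the same coins, in which $e$ has no label. End this run when a flush would put $e$ into $P$. A call of this run is *close* if it is small and $e\in\Gamma(K)$.

Compare this with the true run in which $\varphi(e)=a\in A$, and suppose that the two agree before some call. If the true set $K$ is larger than the reference set $K$, then by (1) and maximality $a\in Z$ and $e\in\Gamma(K)$ for the reference set. So the runs can separate only at a close call with $a\in Z$.

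With heads, this happens for at most $s$ values of $a$. With tails, the reference run leaves $P$ unchanged in (a), and the true run changes it only if $Z\cap A=\{a\}$. This happens for at most one value of $a$. In both cases, separation puts $e$ into the true set $P$.

Whether a call is close is determined before its coin is tossed. Thus, except with probability $(1-s^{-2})^m$, fewer than m close calls occur before the first close call with heads, or in the whole run if there is none. After such a call we have $e\in\Gamma(P)$, so the reference run ends at the next flush. From that call on, the number of separating values is at most the total increase of the counter, which is at most $m+s$.

Hence at least $|A|-2m-s\ge n/4+1$ values never separate. As long as $e\notin P$ in the true run, all these values produce the true history. A union bound over $e$ completes Step 1.

In the next two steps, fix a call and condition on the history before it. Let $z=|Z|$, let $b$ be the number of blank labels in $Z$, and put $p_j=\Pr[b=j]$. Let $\eta$ be the conditional probability that $\varphi$ is not flexible. Its average over histories is at most $\beta$.

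A *switch* moves one element $e\in\varphi^{-1}(Z)$ to a blank label outside $Z$ while preserving the history. It increases $b$ by one. If $\varphi$ is flexible and $b\le n/8$, every such $e$ has at least $n/8$ switches. A switch is determined by the resulting injection, the element $e$, and its old label, which is now a blank label in $Z$.

*Step 2. With probability $1-o(1)$, all answers are correct.*

For $j<z$ and $j\le n/8$, counting switches from $b=j$ to $b=j+1$ gives
$$(p_j-\eta)(z-j)\frac n8\le p_{j+1}(j+1)\frac n2,$$
that is,
$$p_j\le\eta+\frac{4(j+1)}{z-j}\,p_{j+1}. \tag{3}$$
If $z>s$, apply (3) for $j=0,\dots,11$. This gives $p_0\le12\eta+O(n^{-3})$. Averaging over histories and summing over at most $n^2$ calls completes Step 2.

*Step 3. The expected decrease of $h(P)$ in part (a) of a call is $O(1/n)$.*

We may assume that $z\le s$. Inequality (3) with $j=1$ gives
$$zp_1\le s\eta+16, \tag{4}$$
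which also holds trivially when $z\le1$.

Fix a linear order on $V$. Build $K$ from $P$ by repeatedly adding to the current set $R$ the first element of $\Gamma(R)\cap\varphi^{-1}(Z)$. The sets encountered, including $P$ and $K$, form the *path* of $\varphi$. It has at most $z-b+1$ members. If $e$ is added at $R$, give $e$ and each of its switches the weight $h(R)-h(R+e)$. The weights of the elements of $K-P$ sum to $D=h(P)-h(K)$.

After a switch of $e$, the set $R$ still lies on the path, because the earlier choices are unaffected. By (2) and Proposition 1(i), for each fixed $R$ the differences $h(R)-h(R+e)$, $e\in\Gamma(R)$, sum to at most $1$. So the switches with a given result and a given old label have total weight at most $z$. Counting switches with their weights, we obtain
$$\frac n8\,\mathbf E\bigl[D\cdot\mathbf 1\{b=j,\ \varphi\text{ flexible}\}\bigr]\le(j+1)\,z\,p_{j+1}.$$

With tails, $P$ changes in (a) only if $b=0$. Also $D\le n$. By (4), the conditional expected decrease is therefore at most
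$$n\eta+\frac8n\Bigl(zp_1+s^{-2}z\sum_j(j+1)p_{j+1}\Bigr)\le n\eta+\frac8n(s\eta+17).$$
Averaging over histories completes Step 3.

A flush decreases $h(P)$ by at most $1$, and the expected number of flushes is at most $2q/m$. So the expected total decrease of $h(P)$ is $O(q/n)$. On the other hand, with probability at least $1/2-o(1)$ all answers are correct and the last call tests $\varphi(V)$. Then the final set $P$ is $V$, and the total decrease is $h(\mathcal S)$. Hence $q=\Omega(nh(\mathcal S))$. □

Some assumption on loops is necessary in Theorem 2: an algorithm that knows there are none needs no calls.

## 4. Algorithms for closure construction and maximization

Take the random sequence of symbols from Section 2, and replace each $*$ by a list of all elements of $E$, called a *complete list*. The resulting sequence is the *schedule*, and its positions are *slots*.

**The Scan Algorithm** $(X)$.

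1. Set $R=\emptyset$.
2. For each slot in turn, with element $x$, do
   - 2.1 If $x\notin X\cup R$ and $R+x$ is removable, set $R=R+x$.
   - 2.2 If a complete list has just ended without adding anything, return $E-R$.

By (1), the output is $\tau(X)$. Let $d_X$ be the slot at which the algorithm stops. For $x\notin\tau(X)$, let $t_X(x)$ be the slot at which $x$ is added.

After each symbol, $R$ contains the state of the peeling process of $\mathcal S/X$. So the algorithm reads at most $(n+1)(h(\mathcal S/X)+1)$ symbols on average. Each symbol produces a given element $y$ with probability $2/(n+1)$. By Wald's identity,
$$\mathbf E[\text{number of slots of }y\text{ up to }d_X]\le2\bigl(h(\mathcal S/X)+1\bigr). \tag{5}$$
In particular, the expected number of calls is at most $2n(h(\mathcal S/X)+1)$, which matches Theorem 2.

The Chain Algorithm accesses $\mathcal S$ only by requesting closures, and each request contains the preceding answer. After omitting requests equal to that answer, at most $n+1$ remain. The next algorithm serves all of them with one schedule.

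Between requests it keeps a set $U$, initially $E$, and a slot $\ell(x)$ for each $x\in U$, initially the first slot of $x$. To *advance* $x$ is to move $\ell(x)$ to the next slot of $x$. We put $\max\ell(\emptyset)=0$.

**Incremental Closure** $(X)$.

1. Set $U=U-X$ and $P=\emptyset$.
2. While $P\ne U$ do
   - 2.1 List $U-P$ as $y_1,\dots,y_r$ in increasing order of $\ell$.
   - 2.2 Find $j\in\{0,\dots,r\}$ such that $P\cup\{y_1,\dots,y_j\}$ is removable, and either $j=r$ or $P\cup\{y_1,\dots,y_{j+1}\}$ is not.
   - 2.3 Set $P=P\cup\{y_1,\dots,y_j\}$. If $j=r$, go to 3.
   - 2.4 If a complete list lies strictly between $\max\ell(P)$ and $\ell(y_{j+1})$, set $U=P$. Otherwise advance $y_{j+1}$.
3. Return $E-U$.

Step 2.2 uses doubling search [2]. Test the lengths $1,2,4,\dots$, capped at $r$, and then bisect between the last success and the first failure. This takes $O(\log(j+2))$ calls. It does not require removability to be monotone in the length.

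**Theorem 3.** *Consider an increasing sequence of at most $n+1$ requests, each determined by the earlier answers. Incremental Closure returns the closure of every request. If $1\le g\le n$ and $h(\mathcal S/X)\le g$ for every request $X$, the expected total number of calls is*
$$O\bigl(ng\log(2n/g)\bigr).$$
*If $L(\mathcal S/X)\le g$ for every request, the schedule consisting only of complete lists gives the same bound deterministically. In particular, $O(n^2)$ calls always suffice.*

**Proof.** The set $P$ is always removable, and it is an initial segment of $U$ in the order given by $\ell$. We use the following invariant.

$(*)$ If $x$ has been advanced from slot $t$, then $R+x$ is not removable for any $R\subseteq\{y\in U:\ell(y)<t\}$.

Just before the advance, the set on the right was $P$, and $P+x$ was not removable. Closure under union gives $(*)$ at that moment. Afterwards the set on the right can only shrink.

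We claim that $E-\tau(X)\subseteq U$ throughout the request $X$. Since requests increase, this holds after Step 1 by induction. Suppose that Step 2.4 sets $U=P$. Every discarded $x$ has been advanced from its slot in the complete list, so $P+x$ is not removable by $(*)$. As $P\subseteq E-\tau(X)$, (1) gives $P=E-\tau(X)$, and the claim follows. At termination $U$ is removable and disjoint from $X$, so the answer is correct.

Next, throughout the request,
$$\ell(x)\le t_X(x)\qquad\text{for all }x\notin\tau(X). \tag{6}$$
Otherwise take a counterexample with $t=t_X(x)$ least. Then $x$ has been advanced from $t$. The elements added before $x$ by the Scan Algorithm lie in $U$, satisfy $\ell<t$, and form a removable set together with $x$. This contradicts $(*)$.

By (6), the complete list ending at $d_X$ begins after $\max\ell(P)$. Hence no element is advanced from a slot beyond $d_X$ during this request. In particular, the algorithm terminates.

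Fix an element $y$. Let $X$ be the last request with $y\notin\tau(X)$, and $X'$ the first with $y\in\tau(X')$, ignoring either if it does not exist. These requests do not depend on the schedule, because all answers are correct. At the end of $X$ we have $\ell(y)\le d_X$, and after $X'$ we have $y\notin U$. Thus all advances of $y$ are from slots at most $\max(d_X,d_{X'})$. By (5), their expected number is at most $4(g+1)$.

Let $N$ be the number of executions of Step 2.2. Each is followed by an advance or ends a request, so $\mathbf EN\le10ng$. The numbers $j$ found in these executions sum to at most $n(n+1)$. By concavity of the logarithm, the number of calls is
$$O\Bigl(N\log\Bigl(2+\frac{n(n+1)}N\Bigr)\Bigr).$$
The expression inside is increasing and concave in $N$, so Jensen's inequality gives the stated bound.

With complete lists only, the Scan Algorithm stops within $L(\mathcal S/X)+1$ lists. Each element is then advanced at most $g+1$ times, and the same calculation applies. □

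For an admissible class, let $H(n)$ be the largest peeling time of a member with at most $n$ elements. Let $C(n)$ be the least worst-case expected number of calls needed to find $\tau(X)$, for a given $X$, with probability at least $2/3$ on its $n$-element members. Define $M(n)$ in the same way for finding some maximizer of $F$, where $\mathcal S\ne\{E\}$ and $\pi$ is available free of charge.

**Theorem 4.** *For every admissible class and all $n\ge n_0$,*
$$C(n)=\Theta\bigl(nH(n)\bigr),\qquad \Omega\bigl(nH(n)\bigr)\le M(n)\le O\Bigl(nH(n)\log\frac{2n}{H(n)}\Bigr),$$
*with absolute constants. The last bound also holds for finding the whole chain of nulls.*

**Proof.** We have $1/2\le H(n)\le n$. The upper bounds follow from (5), and from Theorem 3 applied to the Chain Algorithm.

A maximal chain of removable sets can be cut into three intervals with at most $\lfloor n/2\rfloor$ elements each. By Proposition 1(iii), $H(\lfloor n/2\rfloor)\ge H(n)/3$. Take a member attaining $H(\lfloor n/2\rfloor)$ and add loops until it has $n$ elements. Theorem 2 gives the lower bound for $C(n)$.

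For $\pi(x,A)=|E-A|$, the only maximizer of $F$ is $\tau(\emptyset)$. So the same bound holds for $M(n)$. □

The last reduction extends to any $X$ in any meet-semilattice other than $\{E\}$. Put
$$\pi(x,A)=0\ \text{ for }x\in X,\qquad \pi(x,A)=|E-A|\ \text{ otherwise}. \tag{7}$$
A maximizer that contains $X$ equals $\tau(X)$, and a maximizer that does not contain $X$ shows that $\tau(X)=E$. So polynomial equivalence of the two problems is elementary when all linkage functions are allowed. Theorem 4 shows that, in admissible classes, the factor $n$ lost in the opposite reduction can be replaced by a logarithm. For the chain of nulls, this logarithm is needed.

**Proposition 5.** *There is an admissible class with $C(n)=\Theta(n)$ in which finding the chain of nulls takes $\Theta(n\log n)$ calls, even for randomized algorithms.*

**Proof.** Take all direct sums of convex geometries with at most two elements. They have at most two layers, so Theorem 4 gives everything except the last lower bound.

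Let $k=\lfloor n/2\rfloor$, and take elements $a_1,\dots,a_k,b_1,\dots,b_k$, with one extra loop if $n$ is odd. For a permutation $\sigma$, require each closed set containing $a_i$ to contain $b_{\sigma(i)}$. Put $\pi(a_i,A)=i$, and let $\pi=k+1$ on the other elements. Apart from the loop, the null of $\{F\ge i\}$ is $\{a_j,b_{\sigma(j)}:j<i\}$. Thus the chain determines $\sigma$.

As in Theorem 2, a randomized algorithm yields a decision tree of comparable depth that is correct for half of the permutations. Its depth is at least $\log(k!/2)$. □

## 5. Convex geometries without long chain minors

A *chain* is the convex geometry formed by all initial segments of a linear order. Let $\chi(\mathcal S)$ be the largest number of elements in a chain minor of $\mathcal S$.

A sequence of distinct elements $x_1,\dots,x_k$ of a removable set $Q$ is *forced in $Q$* if every removable subset of $Q$ containing $x_{i+1}$ also contains $x_i$. A chain minor given by $X,Y$ yields an ordering of $Y$ that is forced in $E-\tau(X)$. Conversely, a forced sequence yields a chain minor with $X=E-Q$ and $Y=\{x_1,\dots,x_k\}$. So $\chi(\mathcal S)$ is the largest length of a forced sequence.

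**Theorem 6.** *If $c\ge1$ and $\chi(\mathcal S)\le c$, then $L(\mathcal S)\le3n^{1-1/c}$.*

**Proof.** Fix a real $w\ge1$. We show by induction on $c\ge0$ that
$$L(\mathcal S)\le\frac{|V|}w+\sum_{i=0}^{c-1}w^i. \tag{8}$$
For $c=0$ we have $V=\emptyset$.

Let $c\ge1$. Starting from $\emptyset$, remove layers until the current set $P$ satisfies $|\Gamma(P)|\le w$. This takes at most $|P|/w$ steps. We may assume that $P\neq V$, and write $\Gamma(P)=\{y_1,\dots,y_k\}$.

Let $Q_j$ be the largest removable set avoiding $y_{j+1},\dots,y_k$. Then $Q_k=V$, and $Q_0=P$ by (1). The set $Q_{j-1}+y_j$ is removable and lies in $Q_j$. Put
$$\mathcal S_j=\mathcal S[Q_{j-1}+y_j,\,Q_j].$$

We claim that $\chi(\mathcal S_j)\le c-1$. Let $x_1,\dots,x_r$ be forced in a removable set of $\mathcal S_j$, and let $Q\subseteq Q_j$ be the corresponding removable set of $\mathcal S$. Let $R\subseteq Q$ be removable. Considering $R\cup(Q_{j-1}+y_j)$, we see that $x_{i+1}\in R$ implies $x_i\in R$. Moreover, $x_1\in R$ implies $y_j\in R$, since otherwise $R\subseteq Q_{j-1}$. Thus $y_j,x_1,\dots,x_r$ is forced in $Q$, which proves the claim.

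The layer after $P$ removes all the $y_j$. By (1), the next $L(\mathcal S_1)$ layers remove all of $Q_1$, the following $L(\mathcal S_2)$ layers remove all of $Q_2$, and so on. Therefore
$$L(\mathcal S)\le |P|/w+1+\sum_{j=1}^kL(\mathcal S_j).$$
The ground sets of the $\mathcal S_j$ are disjoint subsets of $V-P$, and $k\le w$. Induction gives (8).

Now take $w=n^{1/c}$. If $w\ge2$, the right side of (8) is at most $3n^{1-1/c}$. If $w<2$, then $L(\mathcal S)\le n<2n^{1-1/c}$. □

For the ideals of a poset, the number of layers equals $\chi$. For general convex geometries, the exponent in Theorem 6 is best possible, even for the smaller quantity $h$.

**Theorem 7.** *For all positive integers $c$ and $w$, there is a convex geometry without loops on $2cw^c$ elements with $\chi\le c$ and $h\ge w^{c-1}/3$.*

**Proof.** We construct geometries $\mathcal G_1,\dots,\mathcal G_c$. The first has $2cw$ elements, and all its subsets are removable.

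For $2\le l\le c$, the ground set of $\mathcal G_l$ consists of $w$ disjoint blocks $B_1,\dots,B_w$, each carrying a copy of $\mathcal G_{l-1}$. Write $B_{<j}=B_1\cup\dots\cup B_{j-1}$. A set $P$ is removable if each $P\cap B_j$ is removable in its copy, and
$$P\cap B_j\ne\emptyset\quad\Longrightarrow\quad|B_{<j}-P|\le(c-l+1)w-j. \tag{9}$$
These sets are closed under union. A nonempty one stays removable after deletion of a suitable element from the last block it meets. So $\mathcal G_l$ is a convex geometry.

The bound in (9) is at least $(c-l)w$. Induction on $l$ therefore gives:
$$\text{a set that misses at most }(c-l)w\text{ elements of }\mathcal G_l\text{ is removable.} \tag{10}$$
In particular, there are no loops.

We show that $\chi(\mathcal G_l)\le l$. This is clear for $l=1$. Let $l\ge2$, let $x_1,\dots,x_r$ be forced in $Q$, and let $B_j$ be the last block meeting $Q$. For any element $x$, the set $(Q\cap B_{<j})-x$ misses at most $(c-l+1)w-j+1$ elements of $B_{<j}$. Hence it satisfies (9). By (10) for $\mathcal G_{l-1}$, its intersection with each block is removable. So it is removable.

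Taking $x=x_i$ shows that $x_{i+1}\notin B_{<j}$. Thus $x_2,\dots,x_r\in B_j$. Every subset of $Q\cap B_j$ that is removable in the copy on $B_j$ becomes removable in $\mathcal G_l$ when $Q\cap B_{<j}$ is added. So $x_2,\dots,x_r$ is forced in that copy, and $r-1\le l-1$.

It remains to bound $h(\mathcal G_c)$. Let $W_1,\dots,W_k$, where $k=w^{c-1}$, be the copies of $\mathcal G_1$ in their natural order. Apply (9) at the level where $W_i$ and $W_{i+1}$ lie in different blocks. It shows that a removable set meeting $W_{i+1}$ contains more than $cw$ elements of $W_i$, and hence of every earlier copy. Consequently, $\Gamma(P)$ meets at most one $W_i$ with $|P\cap W_i|<cw$.

Put
$$f(P)=\sum_{i=1}^k\min\Bigl\{\frac{|P\cap W_i|}{cw},\,1\Bigr\}.$$
Since $|W_i|=2cw$, we obtain
$$\sum_{x\in\Gamma(P)}\bigl(f(P+x)-f(P)\bigr)+f(P^+)-f(P)\le2+1.$$
So one draw of the peeling process increases $f$ by at most $3/(n+1)$ in expectation, where $n=2cw^c$. The process takes $f$ from $0$ to $k$. Hence $h(\mathcal G_c)\ge k/3$. □

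**Corollary 8.**

(i) *Fix $c\ge1$. For the class of convex geometries with $\chi\le c$,*
$$C(n)=\Theta(n^{2-1/c}),\qquad \Omega(n^{2-1/c})\le M(n)\le O(n^{2-1/c}\log n).$$

(ii) *If an admissible class contains all chains, then $C(n)$ and $M(n)$ are $\Theta(n^2)$. Otherwise both are $O(n^{2-\varepsilon})$ for some $\varepsilon>0$ depending on the class.*

*All these upper bounds are attained by deterministic algorithms.*

**Proof.** The class in (i) is admissible. Theorem 7 with $w=\lfloor(n/(2c))^{1/c}\rfloor$ gives $H(n)=\Omega(n^{1-1/c})$, and Theorem 4 gives the lower bounds. The upper bounds follow from Theorem 6, using complete lists in the Scan Algorithm and in Theorem 3.

By (2), a chain on $n$ elements has peeling time $n/2$. This gives the first part of (ii). An admissible class that omits a chain is contained in one of the classes in (i). □

The lower bounds for $c\ge2$, and for the class of all convex geometries, also hold under the original definition [3], which forbids loops. Given $\mathcal S$, add a new element $z$ and put
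$$\mathcal S'=2^E\cup\{A+z:A\in\mathcal S\}.$$
This is a convex geometry without loops, and a call to its oracle costs at most one call for $\mathcal S$. The closure of $\{z\}$ is $\tau(\emptyset)+z$, and (7) reduces finding it to maximization. A minor of $\mathcal S'$ with $z\in X$ is a minor of $\mathcal S$. In a minor with $z\notin X$, every subset of $Y-z$ is closed. Therefore $\chi(\mathcal S')\le\max\{\chi(\mathcal S),2\}$.

## 6. Conclusions

In an admissible class of convex geometries, the randomized number of membership calls needed for a closure is determined by the peeling time. The quadratic bound of Kempner and Muchnik can be improved exactly when the class omits a chain. Excluding the chain on $c+1$ elements gives the exponent $2-1/c$. Their cubic bound for maximization can always be lowered to a quadratic one, which is optimal in general.

Two questions remain. The logarithm in Theorem 4 is necessary for the chain of nulls in one class, but we do not know whether it is ever necessary for a single maximizer. We also do not know whether a deterministic algorithm can find closures with $O(nH(n))$ calls in every admissible class.

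## References

[1] P. Afshani, J. Barbay, T.M. Chan, Instance-optimal geometric algorithms, J. ACM 64 (1) (2017).

[2] J.L. Bentley, A.C. Yao, An almost optimal algorithm for unbounded searching, Inform. Process. Lett. 5 (1976) 82–87.

[3] P.H. Edelman, R.E. Jamison, The theory of convex geometries, Geom. Dedicata 19 (1985) 247–270.

[4] D. Eppstein, Decremental greedy polygons and polyhedra without sharp angles, arXiv:2507.04538, 2025.

[5] S. Even, Y. Shiloach, An on-line edge-deletion problem, J. ACM 28 (1981) 1–4.

[6] D. Hausmann, B. Korte, Algorithmic versus axiomatic definitions of matroids, Math. Programming Stud. 14 (1981) 98–111.

[7] M. Jurdziński, Small progress measures for solving parity games, in: STACS 2000, Lecture Notes in Computer Science, vol. 1770, Springer, 2000, pp. 290–301.

[8] Y. Kempner, V.E. Levit, Duality between quasi-concave functions and monotone linkage functions, arXiv:0808.3244, 2008.

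[9] Y. Kempner, B. Mirkin, I. Muchnik, Monotone linkage clustering and quasi-concave set functions, Appl. Math. Lett. 10 (4) (1997) 19–24.

[10] Y. Kempner, I. Muchnik, Quasi-concave functions on meet-semilattices, Discrete Appl. Math. 156 (2008) 492–499.

[11] B. Korte, L. Lovász, R. Schrader, Greedoids, Springer, Berlin, 1991.

[12] D.E. Long, A. Browne, E.M. Clarke, S. Jha, W.R. Marrero, An improved algorithm for the evaluation of fixpoint expressions, in: CAV 1994, Lecture Notes in Computer Science, vol. 818, Springer, 1994, pp. 338–350.

[13] B.D. McKay, Subgraphs of random graphs with specified degrees, Congr. Numer. 33 (1981) 213–223.

[14] J. Mullat, Extremal subsystems of monotone systems: I, II, Automat. Remote Control 37 (1976) 758–766, 1286–1294.

[15] P. Vepakomma, Y. Kempner, R. Raskar, Parallel quasi-concave set optimization: a new frontier that scales without needing submodularity, arXiv:2108.08758, 2021.

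[16] H. Yoshikawa, H. Hirai, K. Makino, A representation of antimatroids by Horn rules and its application to educational systems, arXiv:1508.05465, 2015.
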